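\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\signSGD}{\textsc{signSGD}}
\newcommand{\Sweep}{\textsc{Sweep}}
\newcommand{\RSweep}{\textsc{RandomSweep}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Distributed Training with Majority Vote:\\ How Many Votes Is a Gradient Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \signSGD{} with majority vote, the server acts on a single sign per coordinate. For finding a point with small Euclidean gradient norm, the known guarantee is $d$ times slower than that of gradient descent, where $d$ is the dimension. This loss occurs even with identical data and exact gradients. We ask whether it is inherent in the votes or comes from the way they are used.

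For convex functions with condition number $\kappa\le\infty$, we show that $\widetilde\Theta(\sqrt{\min\{d,\kappa\}})$ votes are necessary and sufficient to obtain the decrease of one gradient step. We also determine, up to logarithms, how large a gap between the median and the mean of the local gradients this tolerates. As a result, plain majority votes give linear convergence on strongly convex problems, with a rate and a heterogeneity error that are only polylogarithmic in $d$. For non-convex functions, we prove that \signSGD{} is optimal among deterministic methods, up to a logarithm, in every dimension and at every accuracy. A randomized server breaks this barrier: it reduces the factor $d$ to $d^{3/4}$ using the same votes.
\end{abstract}

\section{Introduction}

In distributed training, $M$ workers and a server cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)\triangleq\frac1M\sum_{i=1}^M f_i(x),
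\end{equation}
where $f_i$ is the loss on the data of worker $i$. One of the simplest protocols for this task is \signSGD{} with majority vote \citep{B18,B19}. At the current point $x$, worker $i$ computes a local gradient $g_i$ and sends its signs. The server forms the \emph{vote} $v$ and takes a step:
\begin{equation}\label{eq:vote}
v=\sign\Big(\sum_{i=1}^M\sign(g_i)\Big),\qquad x^+=x-\delta v .
\end{equation}
A round costs one bit per coordinate in each direction, and a minority of faulty workers cannot overturn a sign on which the others agree.

\citet{C19} observed that $v$ is the sign of the coordinate-wise median of the $g_i$. Their analysis exposes two ways in which a vote is worse than a gradient. First, with heterogeneous data the median differs from the mean, and this creates an error floor. They close this gap by adding noise to the local gradients. Second, a sign carries no magnitude. For an $L$-smooth function with initial gap $D_f$, their bound gives $\|\nabla f\|\le\epsilon$ after $O(dLD_f/\epsilon^2)$ votes, even when median and mean coincide. Gradient descent needs only $O(LD_f/\epsilon^2)$ gradients.

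The second loss is easy to see on $f(x)=\frac12(x_1-1)^2+\frac12\sum_{j\ge2}x_j^2$. From the origin, one gradient step gains $1/2$. A step along a sign vector moves all $d$ coordinates by the same amount, and gains at most $1/(2d)$. The vote does not say which coordinate matters. A \emph{sequence} of votes may say more, because the server sees how far each coordinate travels before its sign changes.

\medskip\noindent{\bf Our contribution.} We keep the workers and the vote in \eqref{eq:vote} unchanged, and let the server choose its query points in any way. We study how much of the factor $d$ it can remove. Write $N=LD_f/\epsilon^2$ and $\rho=\min\{d,\kappa\}$.

\begin{itemize}[leftmargin=*]
\item \textbf{Optimality of \signSGD{} among deterministic methods.} On non-convex functions, every deterministic server needs $\Omega(dN/\log(dN))$ votes (Theorem~\ref{thm:det}).

\item \textbf{The price of a gradient step under convexity.} A deterministic procedure obtains the decrease of a gradient step, up to logarithms, from $\widetilde O(\sqrt\rho)$ votes. It tolerates a median--mean gap of relative size $\widetilde\Omega(1/\sqrt\rho)$ (Theorem~\ref{thm:sweep}). Both quantities are optimal up to logarithms, even for randomized servers (Theorem~\ref{thm:tight}).

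\item \textbf{Nearly dimension-free linear convergence.} On strongly convex functions, $\widetilde O(\kappa\sqrt\rho)\le\widetilde O(\kappa^{3/2})$ votes halve the error, compared with $O(d\kappa)$ for \signSGD{}. In the error floor, the factor $d$ is replaced by $\widetilde O(\rho)$ (Theorem~\ref{thm:convex}).

\item \textbf{A polynomial gain from randomization.} On non-convex functions, a randomized server needs only $O(d^{3/4}N)$ votes (Theorem~\ref{thm:random}). No server can reduce the exponent of $d$ below $1/2$ (Theorem~\ref{thm:rlb}).
\end{itemize}

Table~\ref{tab} collects these bounds. Its first and last rows are tight up to logarithms. The other rows leave gaps, which we describe in Section~\ref{sec:discuss}.

\begin{table}[h]
\centering\small
\begin{tabular}{llccc}
\toprule
Setting & Goal & \signSGD{} & New upper bound & New lower bound\\
\midrule
non-convex, deterministic & $\|\nabla f\|\le\epsilon$ & $dN$ & -- & $dN$\\
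non-convex, randomized & $\|\nabla f\|\le\epsilon$ & $dN$ & $d^{3/4}N$ & $\sqrt{dN}$ \ ($N\le d$)\\
convex & $\|\nabla f\|\le\epsilon$ & $dN$ & $\sqrt d\,N$ & $\sqrt{dN}$ \ ($N\le d$)\\
strongly convex & halve the error & $d\kappa$ & $\kappa\sqrt\rho$ & --\\
convex or strongly convex & one gradient step & $d$ & $\sqrt\rho$ & $\sqrt\rho$\\
\bottomrule
\end{tabular}
\caption{Number of votes, omitting constants and logarithms.}\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Sign descent and majority vote.}
The closest convergence results are those of \citet{B18,B19} and \citet{C19}. \citet{SR21} weakened the assumptions on the noise, and \citet{P26} analyzed majority vote against colluding Byzantine workers. \citet{BPL20} explained sign descent through $\ell_\infty$ geometry. Linear rates for scaled sign steps appear in \citet{KNS16} and \citet{L21}. These analyses are favorable when gradients are dense. Under Euclidean smoothness alone, they lose a factor $d$ in the worst case. \citet{RS13} studied an oracle that returns the noisy sign of a single partial derivative. To our knowledge, no earlier method that sees only gradient signs has a worst-case guarantee sublinear in $d$ on the classes considered here.

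\paragraph{Changing the messages.}
Another line of work changes what the workers send. Examples are added noise \citep{C19}, error feedback \citep{K19}, random rotation with a transmitted scale \citep{V21}, and compressed variance reduction \citep{J26}. Such messages carry information about magnitudes, and some of them avoid the factor $d$. Our upper bounds do not need this information, and our lower bounds do not apply to methods that have it. The compression lower bounds of \citet{H22} and \citet{T25} use random sparsification, so they do not cover the vote.

\paragraph{Origins of the techniques.}
Growing a step while the sign persists, and undoing it after a sign change, are ideas from Rprop \citep{RB93}. Freezing a coordinate after a sign change also appears in \citet{Le25}. We take the use of exponentially distributed step lengths from \citet{ZC24}. Theorem~\ref{thm:det} combines three known tools: a constant-answer oracle, used in one dimension by \citet{CBS23}; smooth interpolation, as in \citet{DS20}; and the greedy spanner of \citet{A93}. Smoothed maxima are standard hard instances \citep{GN15}.

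\section{Vote-based algorithms and \signSGD{}}

Let $M$ be odd and set $\sign(0)=1$. A \emph{vote-based algorithm} repeatedly picks a point $x$ and receives the vote \eqref{eq:vote} at $x$. Its choices may depend on earlier votes, on its own randomness, and on the parameters in the assumptions below. It receives nothing else, and at the end it outputs a point.

\medskip
\textbf{A1:} $f$ has an $L$-Lipschitz gradient, and its value at the initial point exceeds $\inf f$ by at most $D_f$.

\textbf{A2:} At every query point $x$, the coordinate-wise median of $g_1,\dots,g_M$ equals $\nabla f(x)+\xi$ for some $\xi$ with $\|\xi\|\le\zeta$.

\textbf{A3:} $f$ is $\mu$-strongly convex for some $\mu\ge0$. We put $\kappa=L/\mu\in[1,\infty]$ and $\rho=\min\{d,\kappa\}$.
\medskip

A3 is used only where stated, and $\mu=0$ means plain convexity. The vector $\xi$ in A2 is the median--mean gap, and it may depend arbitrarily on the past. A median lies within one standard deviation of the mean, so for exact local gradients A2 holds whenever $\frac1M\sum_i\|\nabla f_i-\nabla f\|^2\le\zeta^2$. If a majority of the workers report the signs of $\nabla f(x)$, we may take $\zeta=0$ whatever the others do. Our upper bounds use A2 only through
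\begin{equation}\label{eq:consistent}
v_j\,(\nabla f(x)+\xi)_j\ge0,\qquad\text{which implies}\qquad v_j\nabla f(x)_j\ge|\nabla f(x)_j|-2|\xi_j| .
\end{equation}

\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm, $[d]=\{1,\dots,d\}$, $\mathbf e_j$ is a basis vector and $\one$ is the all-ones vector. Superscripts index iterates and subscripts index coordinates. For $A\subseteq[d]$, the vector $v_A$ agrees with $v$ on $A$ and is zero elsewhere. A point is $\epsilon$-stationary if $\|\nabla f\|\le\epsilon$ there, and we assume $N=LD_f/\epsilon^2\ge1$. A tilde hides powers of $\log(2d)$. All proofs are in Appendices~\ref{app:det}--\ref{app:rlb}.

\subsection{Convergence of \signSGD{}}

We first recall the standard analysis. By A1 and \eqref{eq:consistent}, the update \eqref{eq:vote} satisfies
\[
f(x^+)\le f(x)-\delta\big(\|\nabla f(x)\|_1-2\sqrt d\,\zeta\big)+\tfrac L2\delta^2d .
\]
If $\|\nabla f(x)\|\ge\gamma\ge4\sqrt d\,\zeta$, then $\delta=\gamma/(2Ld)$ gives a decrease of $\gamma^2/(8Ld)$. A gradient step would give $\gamma^2/(2L)$. Thus \signSGD{} visits an $\epsilon$-stationary point within $O(dN)$ votes when $\epsilon\ge4\sqrt d\,\zeta$. For $\mu>0$, it halves the error in $O(d\kappa)$ votes, down to a floor of order $d\zeta^2/\mu$.

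\subsection{Tightness of the dimension factor}

Without convexity, no deterministic rule improves on this. That includes momentum, coordinate-wise step sizes and line searches built from votes.

\begin{theorem}\label{thm:det}
Consider a deterministic vote-based algorithm that uses at most $T$ votes, where
\[
4(T+2)\lceil\log_2(T+2)\rceil\le d\,(N-1).
\]
There is a function $f$ satisfying A1 such that, when every worker uses the exact gradient of $f$, neither a query point nor the output is $\epsilon$-stationary.
\end{theorem}

The proof answers every query with $\one$. Afterwards it selects a coordinate along which the queries have made little provable progress, and places almost all of the gradient there. The function climbs back up between the query points. This needs both non-convexity and advance knowledge of the queries. We will see that the bound fails when either one is removed.

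\section{From votes to a gradient step}

\subsection{The sweep}

Algorithm~\ref{alg:sweep} moves all coordinates against their initial vote, with slowly growing steps. Each coordinate stops for good the first time its vote changes. The parameters are
\begin{equation}\label{eq:params}
J=\lceil\log_2(4\sqrt d)\rceil,\qquad \lambda=\log_2n+\sqrt J,\qquad K=nJ,
\end{equation}
where $n$ is the smallest power of two such that $n\ge16\sqrt\rho\,(\log_2n+\sqrt J)$. Hence $J,\lambda=O(\log(2d))$ and $n=O(\sqrt\rho\log(2d))$.

\begin{algorithm}[h]
\caption{\Sweep{}}\label{alg:sweep}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} point $x^0$, gradient level $\gamma>0$
\STATE $v\leftarrow$ vote at $x^0$; \quad $A_0\leftarrow[d]$
\FOR{$k=1,\dots,K$}
\STATE $x^k\leftarrow x^{k-1}-h_kv_{A_{k-1}}$, where $h_k=\frac{\gamma}{Ln}2^{(k-K)/n}$
\STATE $A_k\leftarrow\{j\in A_{k-1}:\text{coordinate $j$ of the vote at $x^k$ equals }v_j\}$
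\ENDFOR
\STATE {\bfseries Output:} $x^K$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sweep}
Assume A1--A3 and $\gamma\ge48\lambda n\sqrt J\,\zeta$. Let $q=\gamma^2/(64\lambda^2L)$. Then \Sweep{} uses $K+1=O(\sqrt\rho\log^2(2d))$ votes, and
\[
f(x^K)\le
\begin{cases}
f(x^0)-q&\text{if }\|\nabla f(x^0)\|\ge\gamma,\\
f(x^0)+q&\text{otherwise.}
\end{cases}
\]
\end{theorem}

The proof rests on two facts. First, a step of \signSGD{} pays a second-order loss on every coordinate, but a step of \Sweep{} pays only on the coordinates whose vote changes. Each coordinate therefore pays once. Second, on a convex function the gradient cannot change much along the sweep unless the function decreases. So the large coordinates of the gradient either keep their votes and travel far, or lose their votes after a decrease has already occurred. The algorithm never needs to identify those coordinates.

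\subsection{Tightness of the sweep}

Fix $d,L,\mu,\zeta,\gamma$ and $0<\alpha\le1$. Say that a possibly randomized vote-based algorithm \emph{$\alpha$-simulates a gradient step} if
\[
\E f(x^+)\le f(x)-\alpha\gamma^2/L\qquad\text{whenever }\|\nabla f(x)\|\ge\gamma .
\]
Here $x$ is its input and $x^+$ its output. The inequality must hold on all instances satisfying A1--A3, with no bound on $D_f$ given. \Sweep{} achieves $\alpha=1/(64\lambda^2)$.

\begin{theorem}\label{thm:tight}
Suppose $\alpha\rho\ge40$.
\begin{enumerate}[label=(\alph*)]
\item An algorithm that $\alpha$-simulates a gradient step with at most $T$ votes has $T+1\ge\alpha^2\sqrt\rho/500$. This holds even if all workers use the exact gradient of $f$.
\item If $M\ge3$ and $\zeta\ge13\gamma/\sqrt{\alpha\rho}$, then no algorithm $\alpha$-simulates a gradient step, however many votes it uses.
\end{enumerate}
\end{theorem}

Thus a gradient step is worth $\widetilde\Theta(\sqrt\rho)$ votes. With heterogeneous data, votes can guarantee such a step exactly when the gradient exceeds the median--mean gap by a factor $\widetilde\Theta(\sqrt\rho)$.

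\section{Convergence of \Sweep{} and \RSweep{}}

Repeating the sweep gives the following rates for convex problems.

\begin{theorem}\label{thm:convex}
Assume A1--A3.
\begin{enumerate}[label=(\alph*)]
\item Let $\epsilon\ge48\lambda n\sqrt J\,\zeta$, and run $\lceil192\lambda^2N\rceil$ consecutive sweeps with $\gamma=\epsilon$. At least a third of their starting points are $\epsilon$-stationary. The number of votes is $O(\sqrt\rho\,N\log^4(2d))$.
\item Let $\mu>0$. In stage $s=0,1,\dots$, run $\lceil64\lambda^2\kappa\rceil$ consecutive sweeps with $\gamma^2=2^{-s-1}\mu D_f$. Let $\Delta\in(0,D_f)$ satisfy $\Delta\ge2J(48\lambda n\zeta)^2/\mu$, a threshold of order $\widetilde O(\rho\zeta^2/\mu)$. After $\lceil\log_2(D_f/\Delta)\rceil$ stages, $f(x)-\min f\le\Delta$. The number of votes is
\[
O\Big(\kappa\sqrt{\min\{d,\kappa\}}\;\log^4(2d)\,\lceil\log_2(D_f/\Delta)\rceil\Big).
\]
\end{enumerate}
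\end{theorem}

For well-conditioned problems, part (b) says that votes are as good as gradients up to logarithms. This applies both to the speed of convergence and to the error floor.

For non-convex functions, Theorem~\ref{thm:det} rules out such an improvement by any deterministic method. Algorithm~\ref{alg:random} makes two changes. Its step lengths are exponentially distributed, which makes the slope at the end of a step an unbiased estimate of the change in $f$ over the whole step. A coordinate whose vote changes then moves back by the \emph{mean} step length. To first order, this repays in expectation any climbing that the coordinate caused.

\begin{algorithm}[h]
\caption{\RSweep{}}\label{alg:random}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} point $z^0$, step size $\delta$, length $m$
\STATE $v\leftarrow$ vote at $z^0$; \quad $A_0\leftarrow[d]$
\FOR{$k=1,\dots,m$}
\STATE $y^k\leftarrow z^{k-1}-\tau_k\delta\,v_{A_{k-1}}$, where $\tau_k$ is a fresh exponential variable with mean $1$
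\STATE $F_k\leftarrow\{j\in A_{k-1}:\text{coordinate $j$ of the vote at $y^k$ differs from }v_j\}$
\STATE $z^k\leftarrow y^k+\delta\,v_{F_k}$; \quad $A_k\leftarrow A_{k-1}\setminus F_k$
\ENDFOR
\STATE {\bfseries Output:} $z^m$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:random}
Assume A1 and A2. Let $m=\lceil d^{1/4}\rceil$, $T=S(m+1)$ and $\delta=\frac12\sqrt{D_f/(Ld^{3/4}T)}$. Run $S$ consecutive calls of \RSweep{}, which use $T$ votes in total. Their starting points $x^1,\dots,x^S$ satisfy
\[
\frac1S\sum_{s=1}^S\E\|\nabla f(x^s)\|\le8\,d^{3/8}\sqrt{\frac{LD_f}{T}}+4\sqrt d\,\zeta .
\]
\end{theorem}

The corresponding bound for \signS{} has $d^{1/2}$ in place of $d^{3/8}$, and a floor of the same order. Above the floor, $O(d^{3/4}N)$ votes suffice. Some polynomial dependence on $d$ must remain, even with both randomization and convexity.

\begin{theorem}\label{thm:rlb}
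Let $42\le N\le d$, and let all workers use the exact gradient of $f$. Suppose a randomized vote-based algorithm uses at most $T$ votes. Suppose also that, for every convex $f$ satisfying A1, it queries or outputs an $\epsilon$-stationary point with probability at least $1/2$. Then $T+1\ge\sqrt{dN}/50$.
\end{theorem}

\textbf{Remark on communication:} Workers can replay either algorithm from the broadcast votes, using a shared seed for the $\tau_k$. A vote therefore still costs one bit per coordinate in each direction.

\textbf{Remark on sampling noise:} The proof of Theorem~\ref{thm:random} needs only $\E\|\xi\|^2\le\zeta^2$ at each query. It therefore covers stochastic local gradients, with no symmetry assumption on the noise.

\textbf{Remark on the norm:} Our improvements concern the Euclidean norm of the gradient. The usual bound for \signSGD{} controls the larger $\ell_1$ norm, so it remains better when gradients are known to be dense.

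\section{Conclusion and discussion}\label{sec:discuss}

Majority votes contain more information than \signSGD{} extracts from them. The factor $d$ is necessary for a deterministic server on non-convex problems. Randomization lowers it to $d^{3/4}$, convexity to $\widetilde O(\sqrt d)$, and strong convexity to $\widetilde O(\sqrt\kappa)$. These are worst-case results, and we have neither optimized constants nor run experiments. Three questions are not settled here.

\medskip\noindent{\bf What is the randomized exponent without convexity?} Theorems~\ref{thm:random} and~\ref{thm:rlb} place the exponent of $d$ between $1/2$ and $3/4$. Our analysis restarts after a Euclidean distance of order $\epsilon/L$, because the gradient may have changed completely by then.

\medskip\noindent{\bf Can sweeps be accelerated?} Theorem~\ref{thm:tight} prices a single gradient step. It does not exclude sharing this cost over many steps, or using fewer steps. We therefore do not claim that the dependence on $\kappa$ or $N$ in Theorem~\ref{thm:convex} is optimal.

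\medskip\noindent{\bf How low can the error floor be?} Theorem~\ref{thm:tight}(b) shows where guaranteed gradient steps become impossible. A method that does not descend steadily might still improve the floor in Theorem~\ref{thm:convex}(b) from $\widetilde O(\rho\zeta^2/\mu)$ to $\widetilde O(\zeta^2/\mu)$.

\appendix

\section{Proof of Theorem \ref{thm:det}}\label{app:det}

Rescaling $x$ and $f$ preserves signs, so take $L=\epsilon=1$ and $D_f=N$. Run the algorithm and answer every query with $\one$. Let $p^1,\dots,p^m$ be the distinct points among the initial point $p^1$, the queries and the output. Then $m\le T+2$. Put $r=\lceil\log_2(T+2)\rceil$ and $w_{st}=\|p^s-p^t\|^2$.

\paragraph{A sparse graph.} Go through the pairs $\{s,t\}$ in order of increasing weight $w_{st}$. Add a pair to a graph $H$ unless $H$ already joins $s$ and $t$ by a path with at most $2r$ edges. At the end, every pair is joined in $H$ by a path of weight at most $2rw_{st}$, and $H$ has no cycle of length at most $2r+1$.

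A subgraph of $H$ with minimum degree at least $3$ would have more than $2^r\ge m$ vertices within distance $r$ of any of its vertices. So no such subgraph exists. Repeatedly deleting a vertex of degree at most $2$ shows that $H$ has at most $2m$ edges.

\paragraph{A neglected coordinate.} Using $(a-c)_+\le a^2/(4c)$ for $c>0$, we have
\[
\ell_j\triangleq\sum_{\{s,t\}\in H}\Big(|p^s_j-p^t_j|-\frac{w_{st}}{8r}\Big)_+\le2r\sum_{\{s,t\}\in H}\frac{(p^s_j-p^t_j)^2}{w_{st}} .
\]
Hence $\sum_j\ell_j\le4rm$. Fix $j$ with $\ell_j\le4rm/d\le N-1$, and let $u=\mathbf e_j+\eta\one$ for a small $\eta>0$.

Let $\omega(s,t)$ be the shortest-path distance in the complete graph with weights $w$, and define
\[
a_t=\max_s\big\{\langle u,p^t-p^s\rangle-\tfrac14\omega(s,t)\big\}.
\]
The choice $s=t$ and the triangle inequality for $\omega$ give
\begin{equation}\label{eq:interp}
a_t\ge0,\qquad a_t\ge a_s+\langle u,p^t-p^s\rangle-\tfrac14w_{st}\quad\text{for all }s,t.
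\end{equation}
The graph $H$ contains a simple path from $s$ to $t$ of weight at most $2r\omega(s,t)$. Summing along it shows that $p^t_j-p^s_j-\omega(s,t)/4\le\ell_j$. Thus $a_1\le N-1+\eta\max_s\|p^1-p^s\|_1$. We choose $\eta$ so small that $a_1+\frac12\|u\|^2\le N$.

\paragraph{The function.} Let $y^t=p^t-u$ and $\phi_t(y)=a_t+\langle u,y-y^t\rangle-\frac14\|y-y^t\|^2$. Define
\[
\phi=\max\{0,\phi_1,\dots,\phi_m\},\qquad f(x)=\min_y\big\{\phi(y)+\tfrac12\|x-y\|^2\big\}\ge0 .
\]
The function $\phi+\frac12\|\cdot\|^2$ is $\frac12$-strongly convex, and its convex conjugate is $\frac12\|\cdot\|^2-f$. So the minimizer $y(x)$ is unique, $\nabla f(x)=x-y(x)$, and
\[
\langle x-x',y(x)-y(x')\rangle\ge\tfrac12\|y(x)-y(x')\|^2 .
\]
Expanding the square now gives $\|\nabla f(x)-\nabla f(x')\|^2\le\|x-x'\|^2$.

By \eqref{eq:interp}, $\phi\ge\phi_t$ holds with equality at $y^t$. The convex function $\phi_t(y)+\frac12\|p^t-y\|^2$ has zero gradient at $y^t$. Therefore $y(p^t)=y^t$, which gives $\nabla f(p^t)=u$ and $f(p^1)=a_1+\frac12\|u\|^2\le N$. So $f$ satisfies A1, all the answers were correct, and $\|\nabla f(p^t)\|>1$ for every $t$. \hfill$\square$

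\section{Proof of Theorem \ref{thm:sweep}}

After reflecting coordinates, we may assume $v=\one$; this preserves \eqref{eq:consistent}. Let $u^k=\nabla f(x^k)$, let $\xi^k$ be the gap at $x^k$, and let $F_k=A_{k-1}\setminus A_k$. For $k>K$, put $x^k=x^K$ and $u^k=u^K$. We use the standard bounds for smooth, strongly convex functions \citep[Section~2.1]{N18}:
\begin{equation}\label{eq:breg}
B(y,x)\triangleq f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge\max\Big\{\frac{\|\nabla f(y)-\nabla f(x)\|^2}{2L},\ \frac\mu2\|y-x\|^2\Big\}.
\end{equation}
For $1\le k\le K$, define
\[
P_k=\|u^k_{A_k}\|_1,\qquad r_k=\tfrac L2h_k^2|F_k|+3\zeta h_k\sqrt{|A_{k-1}|},\qquad R=\sum_{k=1}^Kr_k,\qquad W=R+\sum_{k=1}^Kh_kP_k .
\]
We show that $f$ decreases by at least $W/2-q$, and that $W\ge4q$ when $\|u^0\|\ge\gamma$.

\paragraph{Step 1: one move.} By \eqref{eq:breg},
\[
f(x^{k-1})-f(x^k)\ge h_k\sum_{j\in A_{k-1}}u^k_j+\frac1{2L}\|u^k-u^{k-1}\|^2 .
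\]
For $j\in A_k$, \eqref{eq:consistent} gives $u^k_j\ge|u^k_j|-2|\xi^k_j|$. For $j\in F_k$, the vote at $x^{k-1}$ was positive, so $u^k_j\ge-|\xi^{k-1}_j|-|u^k_j-u^{k-1}_j|$. Apply $h_k|a|\le\frac{a^2}{2L}+\frac L2h_k^2$ with $a=u^k_j-u^{k-1}_j$ for each $j\in F_k$, and Cauchy--Schwarz to the gap terms. This yields
\begin{equation}\label{eq:step}
f(x^{k-1})-f(x^k)\ge h_kP_k-r_k,\qquad\text{and hence}\qquad f(x^0)-f(x^K)\ge W-2R .
\end{equation}

\paragraph{Step 2: windows of moves.} Let $1\le k\le K$ and $1\le p\le n$. The vector $x^{k+p}-x^k$ is supported on $A_k$. Its entries are at most $2ph_k$ in absolute value, because the step size doubles only every $n$ moves. With \eqref{eq:step}, this gives
\[
B(x^{k+p},x^k)\le\sum_{s=k+1}^{\min\{k+p,K\}}r_s+2p\,h_kP_k .
\]
The sum of the right-hand side over $k$ is at most $2pW$. By \eqref{eq:breg},
\begin{equation}\label{eq:window}
\frac1p\sum_{k\ge1}\|u^{k+p}-u^k\|^2\le4LW,\qquad\frac\mu p\sum_{k\ge1}\|x^{k+p}-x^k\|^2\le4W .
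\end{equation}

\paragraph{Step 3: the loss is small.} Let $t_j\in[K]$ be the last move in which coordinate $j$ takes part, and let $Q=\sum_jh_{t_j}^2$. Then $\sum_kh_k^2|F_k|\le Q$, and
\[
\sum_kh_k^2|A_{k-1}|=\sum_j\sum_{k\le t_j}h_k^2\le\frac Q{1-4^{-1/n}}\le2nQ .
\]
By Cauchy--Schwarz over the $K=nJ$ moves,
\begin{equation}\label{eq:R}
R\le\tfrac L2Q+3\zeta n\sqrt{2JQ}\le LQ+9Jn^2\zeta^2/L .
\end{equation}

We bound $Q$ in two ways. Since $h_k\le\gamma/(Ln)$, we have $LQ\le d\gamma^2/(Ln^2)$. For the second bound, suppose $\mu>0$. If $t_j<2n$, then $h_{t_j}\le2^{2-J}\gamma/(Ln)\le\gamma/(Ln\sqrt d)$. If $t_j\ge2n$, then each of the $n$ indices $k$ with $t_j-2n<k\le t_j-n$ has $|x^{k+n}_j-x^k_j|\ge nh_{t_j}/4$. So \eqref{eq:window} with $p=n$ gives
\[
\sum_{j:\,t_j\ge2n}h_{t_j}^2\le\frac{64W}{\mu n^2},\qquad\text{and therefore}\qquad LQ\le\frac{64\kappa W}{n^2}+\frac{\gamma^2}{Ln^2}.
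\]
Use the first bound if $\rho=d$ and the second if $\rho=\kappa$. In both cases $LQ\le\frac\rho{n^2}(64W+\gamma^2/L)$.

Our parameters satisfy $2\rho/n^2\le1/(128\lambda^2)$ and $18Jn^2\zeta^2\le\gamma^2/(128\lambda^2)$. Hence \eqref{eq:R} gives $2R\le W/2+q$, and by \eqref{eq:step},
\begin{equation}\label{eq:net}
f(x^0)-f(x^K)\ge W/2-q .
\end{equation}
Since $W\ge0$, this proves the second case of the theorem.

\paragraph{Step 4: the gradient varies little unless $W$ is large.} Different coordinates change sign at different times. We therefore need to bound the vector $V$ with entries $V_j=\max_{1\le k\le K}|u^k_j-u^1_j|$. We use a dyadic argument of Rademacher--Menshov type. Fix $j$, and let
\[
a_p(k)=\frac1p\sum_{s=k}^{k+p-1}u^s_j,\qquad\sigma_{p,j}=\Big(\frac1p\sum_{s\ge1}(u^{s+p}_j-u^s_j)^2\Big)^{1/2}.
\]
For $1\le k\le K$, Cauchy--Schwarz gives
\begin{align*}
|a_{2p}(k)-a_p(k)|&=\frac1{2p}\Big|\sum_{s=k}^{k+p-1}(u^{s+p}_j-u^s_j)\Big|\le\tfrac12\sigma_{p,j},\\
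|a_n(k)-a_n(1)|&=\frac1n\Big|\sum_{s=1}^{k-1}(u^{s+n}_j-u^s_j)\Big|\le\sqrt J\,\sigma_{n,j}.
\end{align*}
Pass from $u^k_j=a_1(k)$ to $a_n(k)$, then to $a_n(1)$, and then to $a_1(1)=u^1_j$. This shows
\[
V_j\le\sum_{p\in\{1,2,4,\dots,n/2\}}\sigma_{p,j}+\sqrt J\,\sigma_{n,j}.
\]
By \eqref{eq:window}, $\sum_j\sigma_{p,j}^2\le4LW$ for each $p\le n$. The triangle inequality in $\R^d$ yields
\begin{equation}\label{eq:osc}
\|V\|\le2\lambda\sqrt{LW}.
\end{equation}

\paragraph{Step 5: a large gradient forces a large $W$.} The last $n$ step sizes sum to at least $\gamma/(2L)$. So some $l\in[K]$ has $P_l\le2LW/\gamma$. For $j\in A_K\subseteq A_l$,
\[
|u^0_j|\le|u^0_j-u^1_j|+V_j+|u^l_j| .
\]
For $j\notin A_K$, we have $u^0_j\ge-|\xi^0_j|$ and $u^{t_j}_j\le|\xi^{t_j}_j|$. Hence
\[
|u^0_j|\le|u^0_j-u^1_j|+V_j+\max_{0\le k\le K}|\xi^k_j| .
\]
Now $\|u^0-u^1\|\le Lh_1\sqrt d\le\gamma/n\le\gamma/16$. The vector of maxima has norm at most $\sqrt{K+1}\,\zeta\le\gamma/16$. Taking norms and using \eqref{eq:osc}, we obtain
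\[
\|u^0\|\le\gamma/8+2\lambda\sqrt{LW}+2LW/\gamma .
\]
If $W<4q=\gamma^2/(16\lambda^2L)$, the right-hand side is less than $\gamma/8+\gamma/2+\gamma/8<\gamma$. So $\|u^0\|\ge\gamma$ implies $W\ge4q$, and \eqref{eq:net} gives a decrease of at least $q$. \hfill$\square$

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

For $z\in\R^k$, define
\[
\Psi(z)=\max\Big\{\langle p,z\rangle-\tfrac12\|p\|^2:\ p\ge0,\ \sum_jp_j\le1\Big\}.
\]
This function is convex and $1$-smooth, and it vanishes when $z\le0$. Its gradient is the maximizer $p=(z-\theta\one)_+$, where $\theta$ is the smallest nonnegative number with $\sum_j(z_j-\theta)_+\le1$. If $\theta>0$ then $\sum_jp_j=1$. So in all cases $\Psi(z)=\theta+\frac12\|p\|^2\ge\theta$.

Let $b_1,\dots,b_k$ be independent exponential variables with mean $\beta\le k$. Call $j$ \emph{exposed at $x$} if $\nabla\Psi(x-b)_j>0$. The next lemma says that votes expose coordinates slowly.

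\begin{lemma}\label{lem:expose}
Let $\psi_0,\psi_1,\dots,\psi_k$ be fixed differentiable functions. Suppose that, for each $i\in[k]$ and at every point, $\nabla\psi_i$ and $\nabla\psi_0$ agree outside coordinate $i$ and have the same sign in coordinate $i$. Draw $i$ uniformly from $[k]$, independently of $b$. Run a randomized algorithm that makes at most $T$ queries to $\sign\nabla f$, where $f(x)=\Psi(x-b)+\psi_i(x)$. Then $i$ is exposed at a query point or at the output with probability at most $3(T+1)/\sqrt{k\beta}$.
\end{lemma}

\begin{proof}
Fix the randomness of the algorithm, and count its output as one more query. First run it on $\Psi(x-b)+\psi_0(x)$. After each query, reveal the exposed coordinates and their values $b_j$. These determine $\theta$, $\nabla\Psi$ and the vote.

Given the revealed values, the history constrains an unrevealed $b_j$ only by the inequalities $b_j\ge x_j-\theta$, one for each past query. By memorylessness, the unrevealed $b_j$ are conditionally independent, and each is a known constant plus an exponential variable with mean $\beta$.

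Consider the next query $x$. Put $z=x-b$ and $m=\lceil\sqrt{k/\beta}\rceil$. We claim that it exposes at most $3\sqrt{k/\beta}$ new coordinates in expectation. This is clear if at most $m$ are unrevealed. Otherwise, condition on the indices and values of the $m$ largest unrevealed $z_j$, and let $s$ be the smallest of these values. Since $m(s-\theta)_+\le1$, we have $\theta\ge s-1/m$. By memorylessness again, every other unrevealed $z_j$ is a constant at most $s$ minus an exponential variable with mean $\beta$. It exceeds $s-1/m$ with probability at most $1/(m\beta)$. So the expected number of new coordinates is at most $m+k/(m\beta)\le3\sqrt{k/\beta}$.

This run is independent of $i$, so it exposes $i$ with probability at most $3(T+1)/\sqrt{k\beta}$. At a point where $i$ is not exposed, the two functions give the same vote. Hence the two runs choose the same points, up to and including the first one at which $i$ is exposed.
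\end{proof}

Both parts of the theorem use the following setup. If $\mu=0$, we may restrict to a class with finite $\kappa\ge d$. Rescale so that $L=3$ and $\mu=3/\kappa\le1$, and start at the origin. Let $k=\min\{d,\lfloor\alpha\kappa/20\rfloor\}$. Since $\alpha\rho\ge40$,
\[
k\ge2,\qquad k\ge\alpha\rho/40,\qquad\mu k/2\le3\alpha/40 .
\]
We work in $\R^k$. Each remaining coordinate gets the term $\frac\mu2x_j^2$, which reveals nothing and allows no decrease. Put
\[
\psi_0(x)=\tfrac\mu2\|x-\one\|^2,\qquad\psi_i(x)=\psi_0(x)+\tfrac12(x_i-1)^2 .
\]
All these functions have gradient signs $\sign(x-\one)$. Also, for $i\in[k]$,
\begin{equation}\label{eq:psi}
\psi_i(0)=\tfrac12+\tfrac{\mu k}2\le1,\qquad\psi_i(x)\ge\max\{0,\tfrac12-x_i\}.
\end{equation}

\subsection{Proof for (a)}

Rescale so that $\gamma=1$, and let $\beta=\alpha/8$. Give every worker $f(x)=\Psi(x-b)+\psi_i(x)$, with $b$ and $i$ as in Lemma~\ref{lem:expose}. This function is $3$-smooth and $\mu$-strongly convex. It has $f(0)=\psi_i(0)$ and $\|\nabla f(0)\|\ge1$.

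By \eqref{eq:psi}, the decrease $f(0)-f(x)$ never exceeds $1$. If $i$ is not exposed at $x$, then $x_i\le b_i+\theta$. In that case $f(x)\ge\theta+\frac12-x_i\ge\frac12-b_i$, so the decrease is at most $b_i+\mu k/2$. Average the guarantee of the algorithm over $b$ and $i$, and apply Lemma~\ref{lem:expose}:
\[
\frac\alpha3\le\frac{3(T+1)}{\sqrt{k\beta}}+\frac\alpha8+\frac{3\alpha}{40}.
\]
Therefore $T+1\ge\frac\alpha{24}\sqrt{k\beta}\ge\frac{\alpha^2}{24}\sqrt{\rho/320}\ge\alpha^2\sqrt\rho/500$.

\subsection{Proof for (b)}

Rescale so that $\gamma=1/2$, and write $\bar x=\frac1k\sum_{j\le k}x_j$. Give $\psi_i$ to $M-1$ workers and $\psi_i+M\bar x$ to the last one. Then $f=\psi_i+\bar x$, while the median gradient is $\nabla\psi_i$. The gap has norm $1/\sqrt k\le13\gamma/\sqrt{\alpha\rho}$. Moreover, $|\nabla f(0)_i|=1+\mu-1/k\ge\gamma$.

Every vote equals $\sign(x-\one)$, so the output does not depend on $i$. By \eqref{eq:psi}, the average of $f(x)$ over $i\in[k]$ is at least $\frac12-\bar x+\bar x=\frac12$ for every $x$. So for some $i$, the expected decrease is at most $\mu k/2\le3\alpha/40$. This is less than $\alpha\gamma^2/L=\alpha/12$. \hfill$\square$

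\section{Proof of Theorem \ref{thm:convex}}

(a) Let $S$ be the number of sweeps, and let $G$ of them start at an $\epsilon$-stationary point. By Theorem~\ref{thm:sweep}, $(S-G)q-Gq\le D_f$. Since $D_f/q=64\lambda^2N\le S/3$, we get $G\ge S/3$.

(b) Let $E=2^{-s}D_f$, and assume that the error $f-\min f$ is at most $E$ when stage $s$ begins. Every stage that is run has $E>\Delta$. So Theorem~\ref{thm:sweep} applies with $\gamma^2=\mu E/2$ and $q=E/(128\lambda^2\kappa)\le E/4$.

Strong convexity gives $\|\nabla f\|^2\ge2\mu(f-\min f)$. Hence a sweep that starts with error at least $E/4$ decreases it by at least $q$. A sweep that starts with error below $E/4$ ends with error at most $E/2$. So the error falls to $E/2$ within $\lceil64\lambda^2\kappa\rceil$ sweeps, and does not exceed $E/2$ again during the stage. Induction on $s$ proves the claim.

In both parts, the vote count follows from $\lambda^2(K+1)=O(\sqrt\rho\log^4(2d))$. \hfill$\square$

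\section{Proof of Theorem \ref{thm:random}}

Consider one call, conditionally on its starting point $y^0=z^0$. Let $u^k=\nabla f(y^k)$, and let $\xi^k$ be the gap at $y^k$.

\paragraph{One move.} Condition on everything before $\tau_k$ is drawn, and let $\varphi(t)=f(z^{k-1}-t\delta v_{A_{k-1}})$. Since $\varphi$ grows at most quadratically, integration by parts gives $\E\varphi(\tau_k)-\varphi(0)=\E\varphi'(\tau_k)$. That is,
\[
\E\big[f(z^{k-1})-f(y^k)\big]=\delta\,\E\langle u^k,v_{A_{k-1}}\rangle .
\]
By smoothness, the backward move satisfies
\[
f(y^k)-f(z^k)\ge-\delta\langle u^k,v_{F_k}\rangle-\tfrac L2\delta^2|F_k| .
\]
When we add these two relations, the first-order terms on $F_k$ cancel. On $A_k$, the vote at $y^k$ equals $v$. So \eqref{eq:consistent} gives
\begin{equation}\label{eq:rstep}
\E\big[f(z^{k-1})-f(z^k)\big]\ge\E\Big[\delta\|u^k_{A_k}\|_1-\tfrac L2\delta^2|F_k|\Big]-2\delta\sqrt d\,\zeta .
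\end{equation}

\paragraph{The moving coordinates keep most of the gradient.} Define the vectors $V$ and $Z$ by
\[
V_j=\sum_{l=1}^m|u^l_j-u^{l-1}_j|,\qquad Z_j=\max_{0\le l\le m}|\xi^l_j| .
\]
If $j\notin A_k$, then $v_ju^0_j\ge-Z_j$, and $v_ju^l_j\le Z_j$ for some $l\le k$. Hence $|u^k_j|\le V_j+Z_j$. Since also $\|u^k-u^0\|\le\|V\|$, we obtain
\[
\|u^k_{A_k}\|_1\ge\|u^k_{A_k}\|\ge\|u^0\|-2\|V\|-\|Z\| .
\]
Every entry of $y^l-y^{l-1}$ is at most $\delta\max\{1,\tau_l\}$ in absolute value, and $\E\max\{1,\tau_l\}=1+1/e<3/2$. Therefore
\[
\E\|V\|\le\sum_{l=1}^m\E\|u^l-u^{l-1}\|\le\tfrac32Lm\delta\sqrt d,\qquad\E\|Z\|\le\sqrt{m+1}\,\zeta\le2\sqrt d\,\zeta .
\]

\paragraph{Summation.} The sets $F_k$ are disjoint, so $\sum_k|F_k|\le d$. Summing \eqref{eq:rstep} over $k$ gives
\[
f(z^0)-\E f(z^m)\ge m\delta\big(\|u^0\|-3Lm\delta\sqrt d-4\sqrt d\,\zeta\big)-\tfrac L2\delta^2d .
\]
Now sum over the $S$ calls and divide by $Sm\delta$. Using $Sm\ge T/2$ and $d^{1/4}\le m\le2d^{1/4}$, we get
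\begin{align*}
\frac1S\sum_{s=1}^S\E\|\nabla f(x^s)\|
&\le\frac{D_f}{Sm\delta}+L\delta\Big(3m\sqrt d+\frac d{2m}\Big)+4\sqrt d\,\zeta\\
&\le\frac{2D_f}{T\delta}+\frac{13}2L\delta d^{3/4}+4\sqrt d\,\zeta .
\end{align*}
With the stated $\delta$, the first two terms sum to $\frac{29}4d^{3/8}\sqrt{LD_f/T}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:rlb}}\label{app:rlb}

Rescale so that $L=1$, $\epsilon=1/2$ and $D_f=N/4$, and start at the origin. Use the construction of Lemma~\ref{lem:expose} with $k=d$ and $\beta=(N-2)/40\in[N/42,d]$. Take
\[
\psi_0(x)=-\tfrac1{2d}\langle\one,x\rangle,\qquad\psi_i(x)=-\langle w,x\rangle,\qquad w=\tfrac12\mathbf e_i+\tfrac1{2d}\one .
\]
The function $f(x)=\Psi(x-b)+\psi_i(x)$ is convex and $1$-smooth, and $f(0)=0$. The vector $w$ is feasible in the definition of $\Psi$, so $f\ge-\langle w,b\rangle-\frac12$. Since $\E\langle w,b\rangle=\beta$, Markov's inequality shows that $f(0)-\inf f\le10\beta+\frac12=D_f$ with probability at least $0.9$. The algorithm therefore finds an $\epsilon$-stationary point of this random function with probability at least $0.45$.

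If $i$ is not exposed at $x$, then $|\nabla f(x)_i|=w_i>\epsilon$. So Lemma~\ref{lem:expose} gives $0.45\le3(T+1)/\sqrt{d\beta}$. Hence $T+1\ge0.15\sqrt{dN/42}\ge\sqrt{dN}/50$. \hfill$\square$

\end{document}
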